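\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[scale=0.75,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{assump}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}

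\begin{document}

\title[The least variance of a Gaussian maximum]{The regular simplex minimizes the variance of Gaussian maxima in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We compare the variances of maxima of $N$ standard Gaussian random variables with arbitrary correlations. For all sufficiently large $N$, we prove that the variance is smallest exactly when every correlation equals $-1/(N-1)$, that is, for the regular simplex. Equivalently, for large $N$, independent variables have the least variance of the maximum among all correlation matrices $\Sigma\succeq\one\one^T/N$. No sign or size condition is placed on individual correlations. The proof uses an identity for the variance, a Gaussian interpolation along moving thresholds, and projections onto the sublevel sets of the maximum. The threshold for $N$ is not computed, and small $N$ is left open.
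\end{abstract}

\maketitle

\section{Introduction}

Consider two Gaussian vectors $X\sim Normal(0_N,\Sigma^X)$ and $Y\sim Normal(0_N,\Sigma^Y)$, and write $M_N(x)=\max_i x_i$.

\begin{assump}\label{A1}
All coordinates of $X$ and $Y$ have variance one.
\end{assump}

Huang \cite{Huang} raised the following question.

\begin{problem}\label{P1}
Given Assumption \ref{A1}, when is $\Var(M_N(Y))\ge\Var(M_N(X))$?
\end{problem}

For expected values, Slepian's inequality \cite{Slepian} applies when the two matrices are ordered entry by entry. The extremal matrix for the expected value was found only recently, by Mulgund. Let $\ph$ and $\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\one=(1,\dots,1)^T$.

\begin{theorem}[{\cite[Theorem 2.1]{Mul1}}]\label{thm:Mul}
Under Assumption \ref{A1}, if $\Sigma^Y\succeq\one\one^T/N$, then $P(M_N(Y)\le t)\ge\Phi(t)^N$ for all $t$.
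\end{theorem}

It follows that the regular simplex has the largest expected maximum. Its maximum is even stochastically the largest \cite{Mul2}. Stochastic order does not compare variances, however.

To reach the variance, let $M$ be a Gaussian maximum with distribution function $F$, and define $s\oplus t$ by $\Phi(s\oplus t)=\Phi(s)\Phi(t)$. Hoeffding's formula $\Var M=\iint[F(s\wedge t)-F(s)F(t)]\,ds\,dt$ splits as
\begin{equation}\label{identity}
\Var M=E\,\cV(M)+\iint\Gamma(s,t)\,ds\,dt,\qquad \Gamma(s,t):=F(s\oplus t)-F(s)F(t),
\end{equation}
where $\cV(x)$ is the area of $\{(s,t):s\oplus t<x\le s\wedge t\}$. For independent coordinates, $\Gamma=0$. The function $\cV$ is eventually decreasing, so Theorem \ref{thm:Mul} pushes the first term in the right direction. The second term is a weighted sum of the correlations, with nonnegative weights. Our task is to show that negative correlations cannot cancel the gain in the first term.

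We next recall what is known. Huang \cite{Huang} answered Problem \ref{P1} when $X$ is standard and $Y$ has a single, positive, nonzero correlation. Ding, Eldan and Zhai \cite{DEZ} proved $\Var(M_N(Y))\ge c/\log N$ under Assumption \ref{A1}. Related bounds, also up to constants, are in \cite{Giessing,Vij}. We shall use the following estimate of Paouris and Valettas. Throughout, $G\sim Normal(0_N,id_N)$.

\begin{theorem}[\cite{PV}]\label{thm:PV}
If $f$ is convex and $0<\Var f(G)<\infty$, then for $u>1$,
\[P\big(f(G)<Ef(G)-u\sqrt{\Var f(G)}\big)\le e^{-u^2/1000}.\]
\end{theorem}

Put $V_N=\Var(M_N(G))$. Our main result says that, for large $N$, Problem \ref{P1} needs no condition on $Y$ when $X$ is the regular simplex.

\begin{theorem}\label{thm:main}
There is an absolute constant $N_0$ such that, for $N\ge N_0$ and every $Y$ satisfying Assumption \ref{A1},
\[\Var(M_N(Y))\ge\frac{NV_N-1}{N-1}.\]
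Equality holds if and only if $\sigma^Y_{i,j}=-1/(N-1)$ for all $i\ne j$.
\end{theorem}

Replacing $\Sigma$ by $(1-1/N)\Sigma+\one\one^T/N$ rescales the vector and adds a common independent Gaussian. A variance $v$ of the maximum becomes $(1-1/N)v+1/N$, and the simplex becomes $id_N$. So Theorem \ref{thm:main} is equivalent to the next statement, which is the one we prove.

\begin{theorem}\label{thm:iid}
Let $N\ge N_0$. Under Assumption \ref{A1}, if $\Sigma^Y\succeq\one\one^T/N$ and $\Sigma^Y\neq id_N$, then $\Var(M_N(Y))>V_N$.
\end{theorem}

Let $\mathsf V_1,\mathsf V_2$ be the first two intrinsic volumes of the convex hull of unit vectors $v_i$, and let $M=\max_i G\cdot v_i$. Tsirelson's formula \cite{Tsi} gives $EM=\mathsf V_1/\sqrt{2\pi}$ and $EM^2=1+\mathsf V_2/\pi$.

\begin{corollary}
Let $N\ge N_0$ and $d\ge N-1$. Among polytopes with at most $N$ vertices, all on the unit sphere of $\mathbb R^d$, the quantity $\mathsf V_1^2-2\mathsf V_2$ is maximized exactly by the centered regular simplices with $N$ vertices.
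\end{corollary}

\begin{remark}
The margin is small. While $V_N\sim\pi^2/(12\log N)$, repeating each of $N/2$ independent variables twice raises the variance only by order $(\log N)^{-2}$. Also, Theorem \ref{thm:main} does not extend to the dispersive order: for $N\ge3$ the density of the simplex maximum vanishes at $0$, and that of $\max(G_1,-G_1)$ does not.
\end{remark}

The case $N=2$ follows from the explicit formula in \cite{Huang}. We do not prove the following.

\begin{conjecture}\label{conj}
Theorem \ref{thm:main} holds for every $N\ge2$.
\end{conjecture}

Section 2 contains the interpolation formula and two correlation inequalities. Section 3 shows that a competitor must have almost the expected maximum of $G$. Section 4 shows that its covariance is close to $id_N$, and concludes by a local expansion. Section 5 discusses the limits of the method.

\section{Correlation inequalities for maxima}

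Let $\Sigma=(\rho_{ij})$ be a positive definite correlation matrix. Write $X_i=G\cdot v_i$ with unit vectors $v_i$. Let $M=\max_iX_i$, let $I$ be the maximizing index, and let $F$ be the distribution function of $M$. Set
\[m=\ph/\Phi,\qquad h=\ph/\bar\Phi,\qquad L=N\bar\Phi,\qquad E_N=EM_N(G),\]
and define $T\sim\sqrt{2\log N}$ by $L(T)=1$. It is classical that $E|M_N(G)-T|=O(1/T)$. The letters $c,C$ denote positive absolute constants.

Put $j=-(\log\Phi)/m$ and $\Phi(t_a)=\Phi(t)^a$. Then
\[\cV(t)=\iint_{a,b<1<a+b}j(t_a)j(t_b)\frac{da\,db}{ab},\]
and the measure here has mass $\pi^2/6$. We have $j(t)=t^{-1}+O(t^{-3})$, $j'(t)=-t^{-2}+O(t^{-4})$ and $dt_a/dt=j(t_a)/j(t)$. Hence $\cV(t)\le C(1+t^2)$ everywhere, and for large $t$ and $N$,
\begin{equation}\label{V}
\cV(t)=\frac{\pi^2}{6t^2}+O(t^{-4}),\qquad\cV'(t)\le-\frac c{t^3},\qquad V_N=\frac{\pi^2}{6T^2}+O(T^{-4}).
\end{equation}

The function
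\[f_i(x)=\max_{j\ne i}\,(G+(x-X_i)v_i)\cdot v_j\]
is convex, has slopes $\rho_{ij}<1$, and is independent of $X_i$. Let $S_i$ be its fixed point. Then $I=i$ exactly when $X_i>S_i$, so
\begin{equation}\label{resample}
E[\psi(G);I=i]=E\int_{S_i}^\infty\ph(s)\,\psi(G+(s-X_i)v_i)\,ds.
\end{equation}
In particular $F'/\ph$ is nondecreasing, a fact familiar from \cite{Naz,CCK}. Therefore
\begin{equation}\label{hazard}
F'\le(1-F)h.
\end{equation}

Let $\tilde G$ be a standard Gaussian vector with $E\,G\tilde G^T=\theta\,id_N$, $0\le\theta<1$, and let $\sigma=\sqrt{1-\theta^2}$. A tilde marks quantities computed from $\tilde G$. For standard normals $Z_1,Z_2$ with correlation $\theta$, define $s_0=s_0(s,t)\ge s$ by
\[\Phi(s_0)=P(Z_1\le s\mid Z_2\le t).\]
Let $\ph_s,\Phi_s$ be the density and distribution function of $Normal(\theta s,\sigma^2)$. From now on $Y=(t-\theta s)/\sigma$, and $\mu=\ph_s(t)/\Phi_s(t)=m(Y)/\sigma$. Given weights $\chi_1,\chi_2$ with values in $[0,1]$, put
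\[\omega(s,t)=\chi_1(s_0)\,\partial_ss_0,\qquad a_s(x,t)=\omega(s,t)\big(\ph_s(x)-\mu\Phi_s(x)\big)1_{x\le t}.\]
Since $m$ decreases, $0\le a_s\le\omega\ph_s$.

\begin{lemma}\label{lem:interp}
We have $\iint\chi_1(s)\chi_2(t)\Gamma(s,t)\,ds\,dt=\int_0^1\cR(\theta)\,d\theta$, where
\begin{equation}\label{R}
\cR(\theta)=\sum_iE\int_{S_i}^\infty\ph(s)\int\chi_2(\tilde f_i(x))\,\tilde f_i'(x)\,a_s(x,\tilde f_i(x))\,dx\,ds.
\end{equation}
Thus $\cR(\theta)=E[\rho_{I\tilde I}\Omega]$ with $0\le\Omega\le\omega(M,\tilde M)\chi_2(\tilde M)$. If $\psi_k'=\chi_k$, then, with the right side evaluated at $\theta$,
\begin{equation}\label{partial}
\int_0^\theta\cR\ \ge\ \Cov(\psi_1(M),\psi_2(\tilde M))-E\int\chi_2(t)\big[\psi_1(s_0(M,t))-\psi_1(M)\big]dt.
\end{equation}
Finally, let $h_t$ be the hazard rate of $Z_1$ given $Z_2\le t$. Then
\begin{equation}\label{jac}
1\le\partial_ss_0=\frac{h_t(s)}{h(s_0)}\le\frac1\sigma,\qquad h_t(s)\le C\Big(s+\frac{1+Y_-}{\sigma(1+Y_+)}\Big)\quad(s\ge1).
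\end{equation}
\end{lemma}

\begin{proof}
Let $H_\theta(s,t)=P(M\le s,\tilde M\le t)$, and keep $s_0$ and $t$ fixed. Then $ds/d\theta=-\mu$, and $H_\theta(s,t)$ moves from $F(s_0)F(t)$ to $F(s_0\oplus t)$. By Plackett's formula \cite{Plackett},
\[\frac d{d\theta}H_\theta(s,t)=\sum_i\ph(s)\,E\Big[1_{S_i\le s}\int1\{x\le t,\ \tilde f_i(x)\le t\}\,\partial_x(\ph_s-\mu\Phi_s)(x)\,dx\Big].\]
The inner integral runs over an interval, and $\ph_s-\mu\Phi_s$ vanishes at $t$ and at $-\infty$. So only the points $x<t$ with $\tilde f_i(x)=t$ contribute, each with the sign of $\tilde f_i'(x)$. Integrating against $\chi_1(s_0)\chi_2(t)\,ds_0\,dt$ gives \eqref{R}. Stopping at $\theta$ and comparing $H_\theta(s,t)$ with $H_\theta(s_0,t)$ gives \eqref{partial}.

The conditional density of $Z_1$ is $e^{-U}$ with $1\le U''\le\sigma^{-2}$. The one-dimensional case of Caffarelli's contraction theorem \cite{Caf} then bounds $\partial_ss_0$. The last bound follows from
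\[\frac1{h_t(s)}=\int_0^\infty e^{-su-u^2/2}\,\frac{\Phi(Y-\theta u/\sigma)}{\Phi(Y)}\,du.\qedhere\]
\end{proof}

The next inequality needs no symmetry. Its proof adapts the trace argument behind Hu's inequality for convex functions \cite{Hu}.

\begin{lemma}\label{lem:convex}
For convex Lipschitz $f$ and $g$, the quantity $Eg(\tilde G-\nabla f(G))$ is nonincreasing in $\theta$. Consequently $E(\rho_{I\tilde I})_-\le3\sqrt{\Var M}$.
\end{lemma}

\begin{proof}
After smoothing, the derivative is $-E\tr[\nabla^2f(G)\nabla^2g(\tilde G-\nabla f(G))]\le0$. Take $f=M$ and $g=(M-EM)_+$, as functions of $G$. Then
\[(\rho_{I\tilde I})_-\le g(\tilde G-v_I)+(EM-\tilde M)_+.\]
At $\theta=0$, a Gaussian shift and Cauchy--Schwarz give $Eg(\tilde G-v_I)\le\sqrt{e\Var M}$.
\end{proof}

We also need a refinement of Theorem \ref{thm:Mul}. It uses the same truncated Gaussians as \cite{Mul1}.

\begin{lemma}\label{lem:ratio}
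If $\Sigma\succeq\one\one^T/N$, then $F/\Phi^N$ is nonincreasing on $[C,\infty)$.
\end{lemma}

\begin{proof}
Condition on $M\le t$, and let $a_i$ be the density of $t-X_i$ at $0$. Then $\sum_ia_i=F'(t)/F(t)$, and integration by parts shows that $t-X_i$ has mean $t+(\Sigma a)_i$.

Let $m(z_i)=a_i$. By Pr\'ekopa's theorem, the ratio of the density of $t-X_i$ to the probability density $a_ie^{z_iy-y^2/2}1_{y\ge0}$ is log-concave, and it equals $1$ at $0$. So it crosses $1$ once, downwards, and $t+(\Sigma a)_i\le z_i+a_i$.

Put $\kappa(a)=a(m^{-1}(a)+a)\in(0,1)$ and $\bar a=\sum_ia_i/N$. Multiplying by $a_i$ and summing gives $t\bar a+\bar a^2\le N^{-1}\sum_i\kappa(a_i)$. At $a_*=m(t)$ we have $\kappa'(a_*)=t+2a_*-1/(t+a_*)$. Thus $\kappa$ is concave near $0$, where its slope is infinite, and for large $t$ it lies below its tangent at $a_*$. Hence
\[(\bar a-a_*)\big(\bar a-a_*+1/(t+a_*)\big)\le0,\]
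which forces $\bar a\le m(t)$.
\end{proof}

\section{The expected value of a competitor}

Until Section 4.5, all asymptotic statements refer to an arbitrary sequence of matrices with $N\to\infty$ that satisfy the following.

\begin{condition}\label{C1}
$\Sigma$ is positive definite, $\Sigma\succeq\one\one^T/N$, and $\Var M\le V_N+N^{-3}$.
\end{condition}

\begin{proposition}\label{prop:mean}
Under Condition \ref{C1}, $EM\ge T-C/T$.
\end{proposition}

Write $\bar t=EM$. We may assume $\bar t\le T$. For use here and in Section 4, set
\[L_0=\exp\big((\log T)^{2/3}\big),\qquad1-\theta_0^2=\sigma_0^2=L_0/T^2.\]

\subsection*{Step 1: $\bar t/T\to1$}
By Chebyshev's inequality, $F'\ge cT$ somewhere within $C/T$ of $\bar t$. So \eqref{hazard} gives $\bar t\ge cT$.

Apply Lemma \ref{lem:interp} with $\chi_1=\chi_2$ the indicator of $|t-\bar t|\le A/T$, for a fixed $A$. At $\theta_0$ the covariance in \eqref{partial} is nonnegative. Also $s_0-s=o(1/T)$ whenever $s$ and $t$ are within $O(1/T)$ of $\bar t$. Hence $\int_0^{\theta_0}\cR\ge-o(T^{-2})$.

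By \eqref{jac}, $\Omega\le C(1+|Z|)(1+1/(T\sigma))$, where $Z=(\tilde X_I-\theta M)/\sigma$ is standard normal. Lemma \ref{lem:convex} and Cauchy--Schwarz give $\int_{\theta_0}^1\cR\ge-CL_0T^{-5/2}$.

Along a subsequence, $\bar t/T\to\lambda\in(0,1]$, and $T(M-\bar t)$ converges in law to a variable of variance at most $\pi^2/6$. On this scale $s\oplus t$ becomes $-\lambda^{-1}\log(e^{-\lambda s}+e^{-\lambda t})$. With this operation, \eqref{identity} holds for the limit with $\cV=\pi^2/(6\lambda^2)$. We have just shown that its $\Gamma$ has a nonnegative integral over every square $[-A,A]^2$. Therefore $\lambda=1$.

\subsection*{Step 2: projections}
Fix $t\in[0.95T,4T]$, and put $K=\{M\le t\}$ and $b=\max(1,T^2/t^2)$. For $0\le x\le x_0:=3\log T$, let $s=t-x/t$. Let $D_x$ be $G$ minus its projection onto the polyhedron $\{M\le s\}$. Then $D_x=\sum_{j\in J}\lambda_jv_j$ with all $\lambda_j>0$. Set
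\[k_x=|J|,\qquad n_x=\one^T\Sigma_J^{-1}\one,\qquad\ell_x=\sum_j\lambda_j.\]
If $k_x\ge1$ then $n_x\ge1$, with equality when $k_x=1$. From $\lambda=\Sigma_J^{-1}(X_J-s\one)$ we see that, almost everywhere, $\nabla D_x$ is an orthogonal projection of rank $k_x$, and
\begin{equation}\label{path}
|\partial_xD_x|=\frac{\sqrt{n_x}}t,\qquad\partial_x\ell_x=\frac{n_x}t,\qquad\partial_x(G\cdot D_x)=\frac{sn_x+\ell_x}t.
\end{equation}
On $K$, all these quantities vanish for $x<x_1:=t(t-M)$.

Since $\det\Sigma_J\le1$, integration over $\lambda$ shows that a given $J$ has probability at most $(\sqrt{2\pi}s)^{-k_x}e^{-s^2n_x/2}$. Sum over $J$ and use $N\ph(T)\le CT$. This gives
\begin{equation}\label{xi}
Ee^{s^2\xi_x/2}\le C,\qquad\text{where }\xi_x:=(n_x-T^2k_x/s^2)_+.
\end{equation}

We now change variables, in the spirit of \cite{Barthe}. For $p\in\{b,3/2\}$, let $\alpha_p(x)=(e^{p(x+T^{-2})}-1)^{-1}1_{x\le x_0}$ and $D=\int D_x\,(-d\alpha_p(x))$. The map $G\mapsto G+D$ is the gradient of a strictly convex function, so it is injective. Hence
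\begin{equation}\label{change}
E\big[1_K\exp\big(\log\det(id+\nabla D)-G\cdot D-|D|^2/2\big)\big]\le1.
\end{equation}
Add the projections $\nabla D_x$ from $x_0$ downwards. The matrix accumulated at level $x$ is at most $(1+\alpha_p(x))id$, so
\[\log\det(id+\nabla D)\ge\int k_x\,\big(-d\log(1+\alpha_p)\big).\]
The last measure is $p\alpha_p\,dx$ plus an atom at $x_0$.

First take $p=3/2$, and put $\cZ=\int n_x\alpha_{3/2}\,dx$. We have $\frac32k_x-n_x\ge n_x/3-2\xi_x$. By \eqref{path}, the exponent in \eqref{change} is at least $\cZ/4-2\int\xi_x\alpha_{3/2}\,dx$. Since $\int\alpha_{3/2}\le C\log T$, Cauchy--Schwarz, Jensen's inequality and \eqref{xi} give
\begin{equation}\label{Z}
E[1_Ke^{\cZ/8}]\le C.
\end{equation}

Next take $p=b$, and apply Jensen's inequality to \eqref{change}, conditionally on $K$. On the $i$th facet of $K$ we have $D_x\cdot v_i\ge x/t$. So the divergence theorem gives
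\[E[1_K(k_x-G\cdot D_x)]\ge F'(t)\,x/t.\]
Integrate this against $-d\alpha_0$, where $\alpha_0=e^{-b(x+T^{-2})}1_{x\le x_0}$. Put $\kappa=\alpha_b-\alpha_0$. What remains of the exponent is at least
\[\int(bk_x-n_x)\kappa\,dx-\frac C{T^2}\Big[\int n_x\kappa\,dx+\Big(\int\sqrt{n_x}\,\alpha_b\,dx\Big)^2\Big].\]
Moreover $bk_x-n_x\ge(b-1)1_{k_x=1}-\xi_x-Cxn_x/T^2$. We obtain
\begin{equation}\label{entropy}
F\log\frac1F\ge(1-CT^{-2})\frac{F'}{bt}+(b-1)\int P(K,k_x=1)\,\kappa\,dx-\mathcal E(t),
\end{equation}
where
\[\mathcal E(t)=CT^{-2}E[1_Ke^{-x_1/4}(1+\cZ)^2]+E\Big[1_K\int_{x\ge x_1}\xi_x\kappa\,dx\Big].\]

Let $u=1+T|t-\bar t|$. The variance bound gives $\int P(K,x_1\le x)u^2\,dt\le Cx(1+x)^2/T$. Apply H\"older's inequality with exponents $4$ and $4/3$ twice: to the expectations, using \eqref{xi} and \eqref{Z}, and then to the integral in $t$. The result is
\begin{equation}\label{Ebound}
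\int_{0.95T}^{4T}u\,\mathcal E(t)\,dt\le CT^{-3}.
\end{equation}

\subsection*{Step 3: comparison with a Gumbel variable}
Put $y=-\log F(t)$. The variable $\mathcal G=-\log(-\log F(M))$ is standard Gumbel. With $\gamma$ denoting Euler's constant,
\[\Cov(M,\mathcal G)=\int\Upsilon(y)\,dt,\qquad\Upsilon(y):=\int_0^y(-\log x-\gamma)e^{-x}dx.\]
The weight $w(t)=\Upsilon(y)e^y/y\ge0$ satisfies $Ew(M)=\pi^2/6$. By \eqref{hazard}, $w\le Cu$ for $t\le4T$.

Multiply \eqref{entropy} by $w$ and integrate over $[0.95T,4T]$. Use \eqref{Ebound} and $1/(bt)\ge\bar t/T^2-Cu/T^3$. With $\delta=1-\bar t/T$, this gives
\begin{equation}\label{cov}
T\Cov(M,\mathcal G)\ge\frac{\pi^2}6(1-\delta)+T\iint w\,(b-1)P(K,k_x=1)\,\kappa\,dx\,dt-\frac C{T^2}.
\end{equation}
By \eqref{V} and Cauchy--Schwarz, the left side is at most $\pi^2/6+CT^{-2}$. Since $\delta\to0$, it follows that $T(M-\bar t)-(\mathcal G-\gamma)\to0$ in $L^2$.

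We have exactly $P(K,k_x=1)=F'(s)(\Phi(t)-\Phi(s))/\ph(s)$. Also $b-1\ge2\delta-O(T^{-2})$ when $u$ is bounded. Restrict the double integral in \eqref{cov} to compact sets of $u$ and of $x>0$, pass to the Gumbel limit, and then enlarge the sets. The coefficient of $2\delta$ tends to
\[\int_0^\infty\Upsilon(y)\int_1^\infty e^{-y(z-1)}\frac{dz}{z^2}\,\frac{dy}y=\int_0^\infty\frac{\log(1+\lambda)}{(1+\lambda)^2}\,d\lambda=1.\]
Here we used $\int_0^\infty\Upsilon(y)e^{-\lambda y}dy=\log(1+\lambda)/(\lambda(1+\lambda))$. A fixed compact set therefore yields $(1.9-\pi^2/6)\delta\le CT^{-2}$. This proves Proposition \ref{prop:mean}. \qed

\section{Variance comparison for maxima}

The main part of this section proves the following.

\begin{proposition}\label{prop:close}
Under Condition \ref{C1}, $\sum_{i\ne j}\rho_{ij}^2\le T^{-1/2}$ for large $N$.
\end{proposition}

We write $A\lesssim B$ for $A\le T^{o(1)}B$; for instance, $L_0\lesssim1$. The letter $\eps$ denotes any quantity that is $O(T^{-A})$ for every $A$. For random variables, $\|\cdot\|$ is the $L^2$ norm. We discard events of probability $O(N^{-4})$, such as $\max_i|X_i|>4T$. Their total cost below is $O(N^{-3})$.

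Define $T_0$ by $L(T_0)=L_0$. In Lemma \ref{lem:interp}, take
\[\chi_1=\chi:=\min(1,(L_0/L)^8),\qquad\chi_2=1_{[T_0,\infty)}.\]
At a cost $O(N^{-3})$, the variable $s$ is restricted to $[T/2,4T]$ in \eqref{R} and in all weights derived from it. Put
\[\Delta=T(E_N-EM)=T\int(F-\Phi^N)\ge0.\]

Proposition \ref{prop:mean} and Theorem \ref{thm:PV} give $F(T-u/T)\le Ce^{-cu^2}$ for $u\ge0$. In particular $\int_{-\infty}^{T_0}F=\eps$. For $s,t\ge T/2$, Lemma \ref{lem:ratio} gives $\Gamma(s,t)\ge-F(s)(F-\Phi^N)(t)$. For all $s,t$ we have $\Gamma(s,t)\ge-\min(F(s),L(t))$. So inserting the weights $\chi_1,\chi_2$ in \eqref{identity} costs at most $\eps\Delta+N^{-3}$. By \eqref{V} and Condition \ref{C1},
\begin{equation}\label{master}
c\,\frac\Delta{T^4}+\int_0^1\cR(\theta)\,d\theta\le CN^{-3}.
\end{equation}

\subsection{The effect of one coordinate}
Let $p_i=P(I=i)$. Call $i$ \emph{good} if $p_i\ge1/(10N)$, and \emph{bad} otherwise. Let $\zeta$ be the fraction of bad indices, and write $\av{a_i}=N^{-1}\sum_{i\text{ good}}a_i$. Set
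\[r_i^2=\sum_{j\ne i}p_j\rho_{ij}^2,\qquad r^2=\sum_ip_ir_i^2,\qquad\bar\rho_j=\frac1N\sum_{i\text{ good},\,i\ne j}\rho_{ij}.\]
Since $\Sigma\succeq\one\one^T/N$, we have $\varkappa:=\av{\bar\rho_j}+\zeta/N\ge0$.

On $\{I\ne i\}$, the tangent of $f_i$ at $X_i$ gives
\[S_i\ge S_i^-:=M+\frac{\rho_{iI}(M-X_i)}{1-\rho_{iI}}.\]
We measure distances between levels through $\Lambda=\sqrt{L/(1+L)}$. Put
\[e_i=1_{I\ne i}\big(|\Lambda(M)-\Lambda(S_i^-)|+|\Lambda(S_i^-)-\Lambda(S_i)|\big),\qquad\bar e^2=\av{\|e_i\|^2},\]
and $e_i^*=E[e_i^2\mid G-X_iv_i]^{1/2}$. If $X_i\le x\le S_i$, convexity places $f_i(x)$ in the convex hull of $M,S_i^-,S_i$. Therefore
\begin{equation}\label{osc}
|\Lambda(f_i(x))-\Lambda(S_i)|\le\Phi(x)^{-1/2}e_i^*\qquad(x\le S_i).
\end{equation}

\begin{lemma}\label{lem:defect}
$\zeta+\bar e^2\le C(\Delta+T^4r^2+N^{-2})$.
\end{lemma}

\begin{proof}
Let $g=1-(1+L)^{-2}=1-(1-\Lambda^2)^2$. Then $|g(x)-g(y)|\ge|\Lambda(x)-\Lambda(y)|^2$. Let $g_*=-(g\Phi)'/(N\ph)\le2$. By \eqref{resample},
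\[E[g(S_i);I\ne i]=E(g\Phi)(S_i)=NE[g_*(M);I=i].\]
Hence
\begin{equation}\label{sumg}
\frac1N\sum_iE[g(M)-g(S_i);I\ne i]=E\big[(1-\tfrac1N)g(M)-g_*(M)\big]\le C\Delta.
\end{equation}
Indeed, the left side vanishes when $\Sigma=id_N$, the functions $g$ and $g_*$ are $CT$-Lipschitz, and $F\ge\Phi^N$.

Since $Eg(M)\ge1/4$, each bad index contributes at least $c/N$ to \eqref{sumg}. For a good index, on $\{I\ne i\}$,
\[g(M)-g(S_i)\ge\tfrac12e_i^2-g'(M)\rho_{iI}(M-X_i)-CT^4\rho_{iI}^2.\]
Put $u_j=N^{-1}\sum_{i\text{ good},\,i\ne j}\rho_{ij}v_i$. It remains to bound from above
\begin{equation}\label{linear}
\sum_jE[g'(M)(M\bar\rho_j-G\cdot u_j);I=j].
\end{equation}
We have $|\bar\rho_j|+|u_j|\le Cr_j$, $|G\cdot u_j|\le CTr_j$ and $0\le v_j\cdot u_j\le Cr_j^2$. So the bad $j$ contribute at most $CT^2r\sqrt\zeta$.

Let $g_k(x)=N\int_x^\infty s^kg'(s)\ph(s)\,ds$. For $k=0,1$ we have $|g_k'|\le CT^{k+1}|\Lambda'|$ on $[-4T,4T]$. By \eqref{resample}, the good $j$ contribute
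\[\av{E[g_1(S_j)\bar\rho_j-g_0(S_j)\,G\cdot u_j]}+O(T^2r^2).\]
Replacing $S_j$ by $M$ costs $CT^2\av{r_j(\|e_j\|+p_j)}\le CT^2r(\bar e+1/N)$. The first term becomes $\av{\bar\rho_j}Eg_1(M)\le CT^2\zeta/N$, because $Eg_1(M)\le0$. The second becomes
\[-\av{\bar\rho_iE[g_0(M)X_i]}=-\av{\bar\rho_iE[g_0'(M)\rho_{iI}]}=O\big(T^2r(r+1/N)\big).\]
So \eqref{linear} is at most $CT^2r(r+\bar e+\sqrt\zeta+1/N)+CT^2\zeta/N$. The lemma follows by Young's inequality.
\end{proof}

\subsection{A lower bound for the interpolation}
Put
\[\bar\Theta=1+\frac1{T\sigma},\qquad\Theta=\bar\Theta e^{-cT^2\sigma^2}.\]
Then $\Theta=\eps$ for $\theta\le\theta_0$, and $\int_{\theta_0}^1\bar\Theta\,d\theta\lesssim T^{-2}$. Let $q=2\Phi-1$ and $x_s=s\wedge T_0-(\log L_0)/T$.

\begin{lemma}\label{lem:weights}
Let $t(x)\ge T_0$ be any measurable function, and let $a(x)=a_s(x,t(x))$.
\begin{enumerate}
\item[(a)] $\int a\le C\bar\Theta\chi(s)$.
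\item[(b)] For $t\ge T_0$, let $\Xi(s,t)=N\ph(s)\int|\partial_ta_s(x,t)|\,\Phi(x)^{-3/4}dx$. Then
\[\int\Xi\,ds\lesssim\Theta|\Lambda'(t)|,\qquad\int_{T_0}^\infty\Xi\,dt\lesssim\Theta|\Lambda'(s)|.\]
\item[(c)] If $\theta\ge T^{-2}$, then $a$ stochastically dominates $\ph1_{x\le x_s}$, both being normalized. If $1/4\le\theta\le1/2$, it also dominates $(1+q/2)\ph1_{x\le x_s}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $L(s)-L_0\le L(s_0)\le L(s)$, we have $1\le\chi(s_0)/\chi(s)\le2^8$. Part (a) follows from \eqref{jac}, because $Y_-\le|x-\theta s|/\sigma$ when $x\le t$.

(b) Let $Y'=(s-\theta t)/\sigma$ and $\nu=\partial_t\log P(Z_1>s,Z_2\le t)$. Then $\nu\ge\max(\mu,m(t))$, which gives $|\partial_t\log\omega|\le C\nu$. Also
\[\ph(s)\Phi(Y)\nu=h_t\,\ph(t)\bar\Phi(Y'),\qquad|\partial_t\mu|\int_{-\infty}^t\Phi_s=\frac{\ph(Y)(Y+m(Y))^2}\sigma.\]
The factor $\Phi(x)^{-3/4}$ costs only a constant, since $\ph_s/\ph$ and $\Phi_s/\ph$ increase on $x\le T/2$. Therefore
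\[\Xi\le C\chi(s)\frac{Nh_t}T\Big[h_t\,\ph(t)\bar\Phi(Y')+\ph(s)\ph(Y)\frac{1+Y^2}\sigma\Big].\]
Now $Y+Y'\ge T\sigma/2$ and $Y^2-Y'^2=t^2-s^2$. With \eqref{jac}, this gives
\[\Xi\le C\chi(s)\sqrt{L(s)L(t)\,t/T}\,\Big(T^2+\frac1{\sigma^2(1+|Y|)^2}\Big)e^{-cT^2\sigma^2}.\]
Integration in $s$ or in $t$ proves (b).

(c) First let $T^{-2}\le\theta\le T^{-1/2}$. Then $\int_{T_0}^\infty\nu\,dt\le N^{-1+o(1)}$. So $\omega/\chi(s)$ and $\int a/\chi(s)$ are both $1+O(N^{-1/2})$. For $x\le T/4$, the normalized mass of $a$ below $x$ is thus at most
\[(1+CN^{-1/2})\,\Phi(x-\theta T/4)\le\Phi(x).\]
On $[T/4,x_s]$, its normalized density is $(1-o(1))\ph_s\ge e^{1/10}\ph$. These two facts give the domination.

Next let $\theta\ge T^{-1/2}$. On $x\le x_s$,
\[(\log(\ph_s/\ph))'=\theta(s-\theta x)/\sigma^2\ge\lambda:=c\big(\sqrt T+(T\sigma)^{-2}\big).\]
On the same set $1-\mu\Phi_s/\ph_s\ge cT^{-2}$, because $-(\log m)'(y)\ge c/(1+y_-)$. So $a/\ph_s$ varies there by a factor at most $CT^2/\sigma$.

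Consider the Gaussian average of $\ph_s/\ph$ over $(x,x_s)$, divided by its average over $(-\infty,x)$. If either domination failed at $x$, this ratio would be at most $CT^2/\sigma$. But it is at least $e^{\lambda-CT^{1/4}}$ for $x\le T^{1/4}$, and at least $c\min(e^\lambda,\lambda e^{\sqrt T/3})$ for $x\ge T^{1/4}$. Both are larger.
\end{proof}

Define
\[W(y,t)=\int_y^\infty N\ph(s)\int a_s(x,t)\,dx\,ds,\qquad W_0(y)=W(y,\infty)=\int_y^\infty N\ph\chi\,ds.\]
In the metric $|\Lambda(x)-\Lambda(y)|$, the function $W_0$ has Lipschitz constant $\lesssim1$. By (b), $W-W_0$ has Lipschitz constant $\lesssim\Theta$ in each variable.

Let $\beta_i=\rho_{iI}1\{I\ne i,M\ge T_0\}$, and set
\[\hat\rho=\sum_{i\ne j}p_ip_j|\rho_{ij}|,\qquad\cB=\sum_{i\text{ bad}}\sqrt{p_i/N}\,r_i,\qquad\cL=\frac{\hat\rho}N+\sup_{u\le T_0}\frac{\av{E[|\tilde\beta_i|;X_i\vee\tilde X_i\ge u]}}{L(u)}.\]
Note that $\cL\le3/N$ and $\cB\le\min(r\sqrt\zeta,\zeta\max_ir_i)$.

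\begin{lemma}\label{lem:key}
There are numbers $0\le c_\theta\lesssim\bar\Theta$, with $c_\theta\ge c$ for $\theta\le\theta_0$, such that
\begin{align*}
\cR(\theta)\ge{}&c_\theta\av{\bar\rho_j}+\av{E[\tilde\beta_i(W_0(S_i)-W_0(M));I\ne i]}\\
&-T^{o(1)}\Big\{\Theta\av{E|\tilde\beta_i|(e_i+\tilde e_i+\tilde e_i^*)}+\bar\Theta\big(\av{|\bar\rho_j|\,\|e_j\|}+\cB+\cL\big)\Big\}.
\end{align*}
For $\theta<T^{-2}$, the term $\cL$ is to be multiplied by $T^2$.
\end{lemma}

\begin{proof}
The inner integral in \eqref{R} is $\int t'(x)a(x)\,dx$, where $t(x)=\tilde f_i(x)\vee T_0$ is convex. For $\theta\ge T^{-2}$, part (c) bounds it below by
\begin{equation}\label{bulk}
\Big(\int a\Big)\,E\big[\tilde\beta_i\ \big|\ \tilde G-\tilde X_iv_i,\ \tilde X_i\le x_s\big].
\end{equation}
For $\theta<T^{-2}$, we use instead
\[|a-\chi(s)\ph_s1_{x\le x_s}|\lesssim\chi(s)\,\ph\cdot\min(1,m(x_s)/m(x)+1/N),\]
and the monotonicity of $\ph_s/\ph$. Write the minimum as a mixture of indicators $1_{x\ge u}$. The mixture integrates $L(u)$ to $O(T^2L(x_s))$. So \eqref{bulk} holds with a total error $\lesssim T^2\cL$.

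By \eqref{resample}, $EW_0(S_i)^2\lesssim Np_i$. Hence, by (a), the bad $i$ cost $\lesssim\bar\Theta\cB$. For the good $i$, removing the condition $\tilde X_i\le x_s$ costs $\lesssim\bar\Theta\cL$, because $\int N\ph\chi L(x_s)\,ds\lesssim1$. We are left with $\av{E\tilde\beta_iW_i}$, where
\[W_i=\int_{S_i}^\infty N\ph(s)\int a_s(x,\tilde f_i(x)\vee T_0)\,dx\,ds.\]

Replace $\tilde f_i(x)$ by $\tilde S_i$. This changes nothing for $x>\tilde S_i$. By \eqref{osc}, a level at distance $\lambda$ from $\tilde S_i\vee T_0$ is crossed only by those $x$ with $\Phi(x)^{-1/2}\ge\lambda/\tilde e_i^*$. So (b) and Markov's inequality give
\[|W_i-W(S_i,\tilde S_i\vee T_0)|\lesssim\Theta\int_0^\infty\min\big(1,(\tilde e_i^*/\lambda)^{3/2}\big)d\lambda\lesssim\Theta\tilde e_i^*.\]
Next replace $(S_i,\tilde S_i\vee T_0)$ by $(M,\tilde M)$. On $\{I\ne i\}$, this produces the second term of the lemma and an error $\lesssim\Theta(e_i+\tilde e_i)$. On $\{I=i\}$, the change in the first variable is at most $C\bar\Theta\int^{X_i}N\ph\chi$, which costs $\lesssim\bar\Theta\cL$.

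The remaining term is
\[\sum_j\bar\rho_j\,E[W(M,\tilde M);\tilde I=j,\tilde M\ge T_0].\]
The bad $j$ cost $\lesssim\bar\Theta\cB$. For a good $j$, condition on $\tilde X_j=t$ as in \eqref{resample}. Then $X_j=x:=\theta t+\sigma Z$ with $Z$ an independent standard normal, and $M=x\vee f_j(x)$. Put
\[\cW(y,z)=\int_{z\vee T_0}^\infty N\ph(t)\,EW(y\vee(\theta t+\sigma Z),t)\,dt.\]
By \eqref{osc}, $N$ times the $j$th expectation is $E\cW(S_j,\tilde S_j)$, up to an error $\lesssim\bar\Theta\|e_j\|$. This in turn is $c_\theta:=E\cW(M,\tilde M)$, up to an error $\lesssim\bar\Theta(\|e_j\|+p_j)$. Finally $\av{|\bar\rho_j|p_j}\le C\hat\rho/N$.
\end{proof}

\subsection{The parameters are small}
We claim that
\begin{equation}\label{small}
\Delta,\quad\zeta,\quad\bar e,\quad\max_ir_i,\quad\max_ip_i,\quad\Big\|\sum_ip_iv_iv_i^T\Big\|_F\quad\text{are all }\eps.
\end{equation}

Let $\mathfrak g=\Cov(M,\tilde M)\le CT^{-2}$, computed at $\theta_0$. The covariance in \eqref{partial} equals $\mathfrak g+\eps$. The other term there is at most $E\int_{T_0}^\infty(s_0(M,t)-M)\,dt$. The function $\int_{T_0}^\infty(s_0(s,t)-s)\,dt$ increases in $s$ and grows polynomially. At $s=T+T\sigma_0^2/8$ it is $\eps$, since there $\int_{T_0}^\infty P(Z_2>t\mid Z_1>s)\,dt=\eps$. Also $M$ exceeds this level with probability $\eps$. Thus
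\[\int_0^{\theta_0}\cR\ge\mathfrak g-\eps.\]
Lemmas \ref{lem:key} and \ref{lem:defect}, with Cauchy--Schwarz, give
\begin{equation}\label{late1}
\int_{\theta_0}^1\cR\ge-T^{-2+o(1)}\,r\,(\sqrt\Delta+T^2r)-\eps.
\end{equation}

We now bound $r$ by $\mathfrak g$. Let $U_\theta$ be the Gaussian noise operator with correlation $\theta$, and let $\cC(\theta)=Ev_Iv_{\tilde I}^T\succeq0$. The covariance formula (see \cite{Chatterjee}) gives
\[\mathfrak g=\int_0^{\theta_0}\tr\cC,\qquad\cC'(\theta)=E(U_{\sqrt\theta}\nabla^2M)^2,\qquad\|E\nabla^2M\|_F^2\le C\mathfrak g.\]
As $M$ is convex and $1$-Lipschitz, $0\preceq U_{\sqrt\theta}\nabla^2M\preceq(1-\theta)^{-1/2}id$. Hence
\[\cC(1)\preceq\cC(1-\tau)+2\sqrt\tau\,E\nabla^2M.\]
Take $\tau=T^{-2/3}$. Then $\tr\cC(1-\tau)\le2\mathfrak g/\tau$, and so
\[r^2+\sum_ip_i^2=\|\cC(1)\|_F^2\le CT^{-2/3}\mathfrak g.\]
The loss in \eqref{late1} is therefore $o(\mathfrak g+\Delta/T^4)+\eps$. By \eqref{master}, $\mathfrak g$ and $\Delta$ are $\eps$. Now Lemma \ref{lem:defect} and $r_i^2\le\|\cC(1)\|_F$ give \eqref{small}.

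\subsection{Proof of Proposition \ref{prop:close}}
We repeat the estimate with errors proportional to the parameters. Put
\[\varrho=\sum_{i\ne j}p_ip_j\min(T\rho_{ij}^2,|\rho_{ij}|)\ge r^2,\qquad\mathfrak e=\bar e^2+\zeta.\]
We first record four consequences of \eqref{small}.

\smallskip
\emph{(i) For every $j$, $P(I=j,M\le T_0)\le\eps/N$. Hence $p_j\lesssim1/N$.}

Let $M^j=\max\{X_k:|\rho_{jk}|\le T^{-3}\}$. Then $P(M^j\ne M)\le p_j+T^6r_j^2=\eps$. The distribution function of $M^j$ is log-concave. It is at least $c$ at $T$ and equals $\eps$ at $T_0+1/T$. For $|t|\le4T$, the event $S_j\le t$ implies $M^j\le t+1/T$. So $P(S_j\le t)\le\eps e^{-3T(T_0-t)}+N^{-4}$ for $t\le T_0$, and \eqref{resample} applies.

\smallskip
\emph{(ii) Call $i\ne j$ close if $\rho_{ij}\ge1-40T^{-2}\log T$. If $i$ has a close partner, then $\|e_i\|\ge T^{-C}$.}

Indeed,
\[P(S_i\ge2T)\ge\bar\Phi\Big(2T\sqrt{(1-\rho_{ij})/(1+\rho_{ij})}\Big)\ge T^{-C},\]
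while $P(L(M)\le y)\le y$ for all $y>0$. It follows that at most $T^C\mathfrak eN$ indices have a close partner.

\smallskip
\emph{(iii) $\cL\lesssim\hat\rho/N+T^{-5}\varrho+\eps\mathfrak e$.}

Split the expectation in $\cL$ according to $\tilde I=j$. By (i) and (ii), bad $j$ and close pairs contribute $\eps\mathfrak e$. For the other pairs, use Slepian's inequality to raise the relevant correlation to $\rho=\max(\rho_{ij},T^{-2})$. For standard normals with this correlation and $u\le T_0$,
\[P(Z_1\ge u,Z_2\ge T_0)\le L(u)\,P(Z_1\wedge Z_2\ge T_0).\]
The last probability is $\lesssim N^{-2}$ if $\rho=T^{-2}$. Otherwise it is at most $\bar\Phi(T_0\sqrt{2/(1+\rho)})\lesssim T^{-9}/N$.

\smallskip
\emph{(iv) $\av{\bar\rho_j^2}\le\eps(\varkappa+\zeta)$.}

The restriction $B$ of $\Sigma-\one\one^T/N$ to the good indices satisfies $0\preceq B\preceq\eps N\,id$. So $|B\one|^2\le\eps N\,\one^TB\one$, and $(B\one)_j=N\bar\rho_j+\zeta$.

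\begin{lemma}\label{lem:LLN}
For $\theta\le\theta_0$, we have $\av{\|U_\theta\beta_i\|^2}\lesssim T^{-20}r^2+\eps(\mathfrak e+\varkappa)$.
\end{lemma}

\begin{proof}
In this proof $\tilde G$ has correlation $\theta^2$ with $G$. Fix a large constant $A$, and put $\eta=T^{20-A/2}$. Call $j$ \emph{regular} if it is good and $\|e_j\|\le T^{-A}$. Let $d_j$ be the total variation distance between $(p_k)$ and the law of $\tilde I$ given $I=j$. We show that $d_j\le T^{-20}$ for regular $j$.

If $k$ has no close partner, then $x-f_k(x)$ has slope at least $T^{-2}$. By \eqref{resample}, (i) and (ii), the two largest coordinates are therefore within $CT^2\eta$ of each other with probability $\lesssim T^5\eta$.

Let $T^{-30}\le L(s)\le L_0$. Conditioning on $X_j=s$ moves $\tilde G$ by $\theta^2(s-X_j)v_j$, so it moves $\tilde X_j$ to some value $x$. Outside an event of probability $O(T^{-30})$,
\[\tilde X_j\le x\le T_0-1/T,\qquad\tilde I\ne j,\qquad T^{-30}\le L(\tilde M)\le L_0,\qquad\tilde e_j\le T^{-A/2}.\]
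Then $\tilde f_j$ stays within $\eta$ of $\tilde M$ on $[\tilde X_j,\tilde S_j]$. By convexity, its slope at $x$ is at most $4T\eta$. So the maximizer after the move was within $CT^2\eta$ of $\tilde M$ before it. Hence the move changes $\tilde I$ with probability $O(T^{-30})$.

By \eqref{resample} and (i), uniformly in the set $J$,
\[NP(I=j,\tilde I\in J)=E[L(M\vee T_0);\tilde I\in J]+O(T^{-25}).\]
The main term does not depend on $j$. The irregular indices have total weight and total fraction $\lesssim T^{2A}\mathfrak e=\eps$. Summing over regular $j$ identifies the main term with $P(\tilde I\in J)+O(T^{-25})$. This proves the bound on $d_j$.

By (i), dropping $1_{M\ge T_0}$ from $\beta_i$ costs $\eps(r^2+\zeta)$. Split the coefficients $\rho_{ij}$ into positive and negative parts and use $2xy\le x^2+y^2$. This gives
\[\Var(U_\theta\beta_i)\le2\sum_{j\ne i}\rho_{ij}^2\sum_k\big(P(I=j,\tilde I=k)-p_jp_k\big)_+=2\sum_{j\ne i}\rho_{ij}^2p_jd_j.\]
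The average over good $i$ is at most $C\sum_jp_jr_j^2d_j\lesssim T^{-20}r^2+\eps\mathfrak e$. Finally, $|Np_j-EW_0(M)|\lesssim\|e_j\|+\eps$, so $|E\beta_i|\lesssim|\bar\rho_i|+\eps r_i$. Now use (iv).
\end{proof}

Lemmas \ref{lem:key} and \ref{lem:LLN}, with (iv), apply for $\theta\le\theta_0$. The term $c_\theta\av{\bar\rho_j}$ absorbs the errors $\eps\varkappa$, and we get
\begin{equation}\label{early}
\cR(\theta)\ge-T^{o(1)}\big(T^{-10}(\varrho+\mathfrak e)+\cL\big).
\end{equation}
The extra factor $T^2$ for $\theta<T^{-2}$ disappears after integration.

\begin{lemma}\label{lem:gain}
For $1/4\le\theta\le1/2$, one may add $T^{-o(1)}\varrho$ to the right side of \eqref{early}.
\end{lemma}

\begin{proof}
Use the second reference measure of Lemma \ref{lem:weights}(c) in the proof of Lemma \ref{lem:key}. With the same errors, this adds one half of
\[\av{E[\tilde\beta_iq(\tilde X_i)(W_0(S_i)-W_0(M));I\ne i]}+\av{E\,\tilde\beta_iq(\tilde X_i)W(M,\tilde M)}.\]
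In the first term, $q(\tilde X_i)$ may be replaced by $\operatorname{sign}((\tilde G+G')\cdot v_i)$, where $G'$ is an independent copy of $G$. Condition on $G$ and $\tilde G+G'$. The conditional mean of $\tilde\beta_i$ has norm $\|U_{\theta'}\beta_i\|$ with $\theta'^2\le4/7$. So Lemma \ref{lem:LLN} puts this term among the errors.

The second term equals $\sum_jE[Q_j(\tilde G)W(M,\tilde M);\tilde I=j,\tilde M\ge T_0]$, where
\[Q_j(z)=\frac1N\sum_{i\text{ good},\,i\ne j}\rho_{ij}\,q(z\cdot v_i).\]
Schur powers do not increase the operator norm of a correlation matrix. So the Hermite expansion of $q$ and \eqref{small} give $\|Q_j(G)\|\le\eps r_j$.

Condition on $\tilde X_j=t$ as in Lemma \ref{lem:key}. Then $Q_j$ becomes $Q_j(\tilde G)$ plus the increment
\begin{equation}\label{incr}
\frac1N\sum_{i\text{ good},\,i\ne j}\rho_{ij}\big[q(\tilde X_i+\rho_{ij}(t-\tilde X_j))-q(\tilde X_i)\big].
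\end{equation}
Up to the same errors, the part $Q_j(\tilde G)$ contributes $\av{\bar\rho_iE[q(\tilde X_i)\cW(M,\tilde M)]}$. Since $\cW(S_i,\tilde S_i)$ is independent of $\tilde X_i$, this has absolute value $\lesssim\av{|\bar\rho_i|(\|e_i\|+p_i)}$. It is again an error term.

Every summand of \eqref{incr} is nonnegative unless $\tilde X_j>t$, and that event costs $\lesssim\hat\rho/N$. Let $\|e_j\|\le1/T$, let $A$ be a large constant, and take $2A\le T(t-T)\le3A$. By \eqref{osc}, with probability at least $1/2$ we have $\tilde S_j\le t$, the factor $W$ is at least $c$, and $|\tilde X_i|,|\tilde X_j|\le A$. On that event the $i$th summand is at least $c\min(T\rho_{ij}^2,|\rho_{ij}|)$.

The pairs left out contribute at most $\eps\mathfrak e$ to $\varrho$, because $\max_jr_j=\eps$. Together with $p_j\lesssim1/N$, this proves the lemma.
\end{proof}

For $\theta\ge\theta_0$, use Lemma \ref{lem:key} and the elementary bound
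\[|\beta|e\le CT^{3/2}\min(T\beta^2,|\beta|)+T^{-5/2}e^2\qquad(0\le e\le2).\]
They give $\int_{\theta_0}^1\cR\ge-T^{o(1)}(T^{-1/2}\varrho+T^{-9/2}\mathfrak e+\cL)$. In the same way,
\[\hat\rho/N\le T^{-1/4}\varrho+T^{-3/4}N^{-2}.\]
Insert these bounds, (iii), \eqref{early} and Lemma \ref{lem:gain} in \eqref{master}. We find
\[c\,\frac\Delta{T^4}+T^{-o(1)}\varrho\ \lesssim\ T^{-1/4}\varrho+T^{-9/2}\mathfrak e+T^{-3/4}N^{-2}.\]
By Lemma \ref{lem:defect}, $\mathfrak e\le C(\Delta+T^4\varrho+N^{-2})$. Therefore $\Delta/T^4+\varrho\lesssim T^{-3/4}N^{-2}$. Then $\zeta<1/N$, so every index is good. Hence $\sum_{i\ne j}\rho_{ij}^2\le100N^2\varrho\le T^{-1/2}$. \qed

\subsection{Matrices near the identity}

\begin{lemma}\label{lem:local}
For large $N$, if $\Sigma\succeq\one\one^T/N$ and $0<\sum_{i\ne j}\rho_{ij}^2\le T^{-1/2}$, then $\Var M>V_N$.
\end{lemma}

\begin{proof}
Put $a_i=\sum_{j\ne i}\rho_{ij}^2$, $b_i=\sum_{j\ne i}\rho_{ij}$, $a=\sum_ia_i$ and $b=\sum_ib_i$. Since $0\preceq\Sigma-\one\one^T/N\preceq2\,id$, we have $0\le b\le N$ and $\sum_ib_i^2\le2b$.

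Let $\ph(t,t;\rho)$ be the bivariate normal density on the diagonal. Along $id+u(\Sigma-id)$, Plackett's formula gives
\begin{equation}\label{plackett}
\frac d{du}E(M-E_N)^2=\sum_{i\ne j}\rho_{ij}\int(E_N-t)\,\ph(t,t;u\rho_{ij})\,\Pi_{ij}(t)\,dt,
\end{equation}
where $\Pi_{ij}(t)=P(X_k\le t\text{ for }k\ne i,j\mid X_i=X_j=t)$. The conditional means are $tu(\rho_{ik}+\rho_{jk})/(1+u\rho_{ij})$. The conditioning changes the covariances by $O(y_ky_l)$, where $y_k=|\rho_{ik}|+|\rho_{jk}|$.

Interpolate the mean and covariance linearly between this law and the standard one. Fix a small $\eta>0$, and let $(1-\eta)T\le t\le4T$. All correlations are $o(1)$, and all means are $o(T)$. So a threshold derivative of the distribution function, of order at most four and involving $k$ distinct coordinates, is $O(N^{-k+C\eta})$. Apply Taylor's formula, computing the first derivative at the standard law and bounding the second. This gives
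\[|\Pi_{ij}-\Phi^{N-2}|\le N^{-1+C\eta}\Big(|b_i|+|b_j|+|\rho_{ij}|+a_i+a_j+\frac{a+b}N\Big).\]
For $t<(1-\eta)T$, Slepian's comparison with an equicorrelated vector shows that these derivatives are smaller than any power of $N$. For $t>4T$, the factor $\ph(t,t;u\rho_{ij})$ is $O(N^{-20})$. By Cauchy--Schwarz, \eqref{plackett} therefore equals
\[\sum_{i\ne j}\rho_{ij}\,w(u\rho_{ij})+O\big(N^{-5/2+C\eta}(a+b)\big),\qquad w(\rho):=\int(E_N-t)\ph(t,t;\rho)\Phi(t)^{N-2}dt.\]

Substitute $t=T+x/T$ and use $\int(\gamma-x)e^{-2x-e^{-x}}dx=1$. We get $w(0)\sim N^{-2}$, and $w'(\rho)\sim\ph(T,T;\rho)\ge N^{-2-o(1)}$ uniformly for $|\rho|\le T^{-1/4}$. For $\eta$ small enough, it follows that
\[E(M-E_N)^2-V_N\ge N^{-2-o(1)}(a+b).\]
The same expansion gives $|EM-E_N|\le N^{-2+C\eta}(a+b)$. Its square is at most $N^{-3+C\eta}(a+b)$, so $\Var M>V_N$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:iid} and \ref{thm:main}]
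Let $N$ be large, $\Sigma\succeq\one\one^T/N$ and $\Var M\le V_N$. For small $\delta>0$, the matrix $(1-\delta)\Sigma+\delta\,id_N$ satisfies Condition \ref{C1}. Apply Proposition \ref{prop:close} and let $\delta\to0$. This gives $\sum_{i\ne j}\rho_{ij}^2\le T^{-1/2}$, and Lemma \ref{lem:local} forces $\Sigma=id_N$. Theorem \ref{thm:main} follows as explained in Section 1.
\end{proof}

\section{Discussions}

For $N\ge N_0$, Theorem \ref{thm:main} and \cite{Mul2} show that the same configuration makes the maximum stochastically largest and its variance smallest. In particular, the maximum of $N\ge N_0$ standardized, jointly Gaussian test statistics has variance at least $(NV_N-1)/(N-1)$ under any dependence, and this value is attained.

The function $\Gamma$ in \eqref{identity} has a meaning in reliability theory. The inequality $\Gamma\ge0$ says that $-\log\Phi(M)$ is new worse than used. The identity was suggested by the moment inequalities for that class \cite{BP}.

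Our proof needs $N$ to be large in Sections 3 and 4, where errors are absorbed by small powers of $\log N$. Tracking the constants would give a very large $N_0$, so Conjecture \ref{conj} seems to need another idea. We also do not treat Problem \ref{P1} for a general pair of matrices.

\end{document}
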